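# Maximum Expected Hitting Cost Is Unavoidable: Sharp Logarithmic Regret under Informative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Walter bounded the expected regret of `UCRL2` by $O(\kappa^2S^2A\log T/g)$, where $\kappa$ is the maximum expected hitting cost (MEHC) and $g$ is the gap in average reward. We ask how far this can be improved when rewards are informative, meaning that the optimal bias span $H$ is small. Up to universal constants, the best worst-case coefficient of $\log T$ is

$$\frac{SA\,\kappa}{\log\big(1+\kappa g/(1+H)\big)}.$$

In particular, with a constant gap, every efficient learner pays order $SA\kappa/\log\kappa$ on an MDP of span zero, where maximizing the immediate reward is optimal. A learner that is told the span needs only order $SA(1+H)/g$, so we obtain the price of not knowing it. We also show that the bound of Dai and Walter is tight for `UCRL2` at span zero, and that their factor-of-two limit on reward shaping does not carry over from MEHC to regret.

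## 1 Introduction

Regret bounds for an unknown Markov decision process (MDP) with $S$ states and $A$ actions involve a parameter that measures how hard it is to move around. Jaksch, Ortner and Auer [JOA10] used the diameter. Dai and Walter [DW19] replaced it with the maximum expected hitting cost $\kappa$, which charges a journey for the reward it forgoes. They used $\kappa$ to measure how informative a reward function is, and proved that potential-based shaping changes it by at most a factor of two.

The optimal bias span $H$ is at most $\kappa$ and can be far smaller. Shaping can reduce it to zero, and then the best immediate reward always identifies an optimal action. For regret of order $\sqrt T$, the span replaces $\kappa$ in the leading term even when the learner does not know it [BZ24]. One might therefore expect $\kappa$ to be an artifact of the analysis of `UCRL2`.

For logarithmic regret it is not. A learner must keep checking that distant states hide nothing better, and it may be sent back while it checks. However, each return is strong evidence against a profitable long stay, and this saves a logarithm. Define

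$$\Psi(\kappa,H,g):=\frac{\kappa}{\log\big(1+\kappa g/(1+H)\big)}.$$

This function increases with $\kappa$ and $H$ and decreases with $g$. It is at least $(1+H)/g$, and is of that order when $\kappa g\le 1+H$.

We make three contributions.

- We show that the optimal worst-case coefficient of $\log T$ is $\Theta(SA\Psi)$. The lower bound holds even if the learner knows $\kappa$ (Theorem 1). The upper bound needs no knowledge of $\kappa$, $H$ or $g$ (Theorem 2).
- We show that knowing the span removes $\kappa$ altogether (Theorem 3), whereas `UCRL2` pays the full $\kappa^2S^2A/g$ at span zero (Proposition 1).
- We construct equivalent reward functions whose optimal regrets differ by a factor of order $\kappa$ (Theorem 4).

All proofs are in Appendix A.

### 1.1 Related work

Instance-dependent regret theory begins with bandits [LR85] and ergodic MDPs [BK97]. In the ergodic case, the coefficient of $\log T$ is bounded in terms of the span and the action gaps [OPT18]. For communicating MDPs, Boone and Maillard [BM25] give a lower bound as an optimization problem over invariant measures and confusing models, and Boone [Boo25] attains it. That problem is computationally hard and has no general closed form. We determine the order of the largest coefficient compatible with given $\kappa$, $H$ and $g$. Our proofs do not use those two theorems, but our learner borrows their idea of oversampling every optimal region.

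Two earlier lower bounds concern an unknown span. Fruit, Pirotta and Lazaric [FPL18] show that logarithmic regret at infinite diameter is incompatible with efficient learning at finite diameter. Zamir, Zurek and Chen [ZZC26] show that an unknown span forces a term $H^2SA$ in minimax bounds, which is of lower order in $T$. Our separation holds at finite diameter, lies in the leading term, and is tight up to constants.

Several tools come from earlier work. Our hard MDP combines the two-state gadget of [JOA10] with a hard-to-reach region, as in [FPL18]. Logarithmic test functions for Kullback–Leibler constraints are familiar from bandits [HT10]. Bounding cumulative variance by the span is standard (see [ZZC26]). The learner follows the estimate, test and commit pattern of [GL97, LS17], with a design in the style of [KW60]. The main new step is Lemma 1, which applies a nonlinear transformation to a hitting-cost potential.

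## 2 Results

### 2.1 Markov decision process

An MDP $M$ has $S\ge2$ states, $A$ actions and rewards in $[0,1]$. Playing a pair $z=(s,a)$ produces a reward and a next state $(r,s')$ with law $M_z$ and mean reward $\bar r(z)$. Policies are stationary and deterministic, while learners may use the whole history. We write $\rho(M,\pi,s)$ for the average reward of $\pi$ from $s$, and $\rho^*=\rho^*(M)$ for its maximum.

**Definition 1** (MEHC, [DW19]). With $\tau_{s'}$ the hitting time of $s'$,

$$\kappa(M):=\max_{s,s'}\min_\pi\ \mathbb E^\pi_s\Big[\sum_{t<\tau_{s'}}(1-r_t)\Big].$$

Let $\mathcal M$ be the class of MDPs with $\kappa(M)<\infty$ and $\rho^*(M)<1$. This is the class covered by the factor-of-two theorem of [DW19]. In it, a policy that can miss its target has infinite expected cost. So every $M\in\mathcal M$ is communicating, and $\kappa(M)>0$.

### 2.2 Average reward criterion, and logarithmic regret

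Let $h$ be the optimal bias [Put94] and $sp(M):=\max h-\min h$. The Bellman gaps

$$\Delta(z):=\mathbb E_{M_z}[\rho^*-r+h(s)-h(s')]$$

are nonnegative, and each state has an action with gap zero. Following [JOA10], $g(M)$ is the smallest positive value of $\rho^*-\rho(M,\pi,s)$. We set $g(M)=1$ if there is none.

The expected regret of a learner is $\mathrm{Reg}(M,T):=T\rho^*-\mathbb E\sum_{t<T}r_t$. Telescoping gives

$$\Big|\mathrm{Reg}(M,T)-\mathbb E\sum_{t<T}\Delta(z_t)\Big|\le sp(M).\tag{1}$$

Logarithms are natural unless marked, and $c>0$ denotes a universal constant.

### 2.3 A hard MDP, and the lower bound

Fix parameters

$$S\ge4,\qquad A\ge2,\qquad \kappa\ge10\log_2S,\qquad 0<g\le1/40,\tag{2}$$

and put $k:=\kappa/5$ and $\omega:=5g/k$. For $\theta\in\{0,1/4\}$ and $q\in[1/k,1/4]$, we define an MDP $M(\theta,q)$.

It has a home state $o$, where the learner starts, a balanced binary tree with $\lfloor S/3\rfloor$ leaves, and a twin $\ell'$ for each leaf $\ell$. The at most two remaining states form a path above the root and count as inner nodes. Rewards are Bernoulli and independent of transitions.

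| State | Action | Mean reward | Transition |
|---|---|---|---|
| home $o$ | *stay* | $1/2$ | remain at $o$ |
| home $o$ | *leave* ($A-1$ copies) | $0$ | to the top of the tree with probability $1/k$, else remain |
| inner node | choose a child (copies fill the $A$ actions) | $1/2$ | to that child |
| leaf $\ell$ | *exit* | $1/2$ | to $o$ |
| leaf $\ell$ | *trial* ($A-1$ copies) | $1/2-\theta$ | to $o$ with probability $\omega$, to $\ell'$ with probability $q$, else remain |
| twin $\ell'$ | any | $1/2+\theta$ | to $\ell$ with probability $q$, else remain |

We call a trial that ends at $o$ a *fall*. Staying home is optimal, and the span is $\theta/q$.

For intuition, take $\theta=0$ and $g$ constant. A trial action can repay the journey only if its true fall probability is smaller than $\omega$ by a large factor, or its reward is noticeably higher. Against the hardest such alternative, a journey yields about $\log\kappa$ nats of evidence. Each trial action therefore needs about $\log T/\log\kappa$ journeys, each costing about $\kappa$.

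**Theorem 1** (MEHC is unavoidable). *Assume (2) and let $0\le H\le\kappa$. There is $M\in\mathcal M$ with $\kappa(M)\le\kappa$, $sp(M)\le H$ and $g(M)\ge g$ such that the following holds for all $\alpha\in[0,1)$. If a learner has regret $O(T^\alpha)$ on each MDP in $\mathcal M$ with MEHC at most $\kappa$, then*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(M,T)}{\log T}\ge c\,(1-\alpha)\,SA\,\Psi(\kappa,H,g).$$

The constant in $O(T^\alpha)$ may depend on the MDP. On the same family, the logarithmic bound of [DW19] has the right order for the algorithm it was stated for.

**Proposition 1** (Tightness for `UCRL2`). *Assume (2). On $M=M(0,1/4)$, which has span zero, `UCRL2` with confidence parameter $\delta=1/(3T)$ satisfies*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(M,T)}{\log T}\ge c\,\frac{\kappa^2S^2A}{g}.$$

### 2.4 Circuits, and a matching upper bound

A *circuit* $C$ is the set of pairs that a policy plays on one of its recurrent classes. Let $\nu_C$ be its stationary distribution on pairs, and let

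$$g_C:=\rho^*-\langle\nu_C,\bar r\rangle=\langle\nu_C,\Delta\rangle .$$

Either $g_C\ge g(M)$, or $g_C=0$ and we call $C$ *optimal*. Let $Z^*$ be the union of the optimal circuits, so that $\Delta=0$ on $Z^*$. In a communicating MDP, every pair $(s,a)$ lies on a circuit: play $a$ at $s$ and head for $s$ from everywhere else.

**Definition 2** (Closeness). An MDP $Q$ is *$W$-close* to $M$ if every circuit $C$ of $M$ satisfies

$$\sum_{z\in C}\nu_C(z)\,\mathrm{KL}(M_z\|Q_z)\le g_C/W.$$

In particular, $Q_z=M_z$ on $Z^*$. We will show that regret of about $WSA\log T$ suffices to exclude, up to a vanishing error, all MDPs that are not $W$-close. The next lemma says how large $W$ must be for the remaining ones to be harmless.

**Lemma 1** (Close MDPs are no better). *Let $M\in\mathcal M$ and $W=162\,\Psi(\kappa(M),sp(M),g(M))$. If $Q$ is $W$-close to $M$, there is a function $v$ on states, with values in $[0,W]$, such that every pair $z=(s,a)$ satisfies*

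$$\mathbb E_{Q_z}[r+v(s)-v(s')]\le\rho^*(M).\tag{3}$$

By telescoping, (3) implies that no policy of $Q$ earns more than $\rho^*(M)$ on average.

**Theorem 2** (Matching upper bound). *There is a learner, given only $S$ and $A$, such that for every $M\in\mathcal M$ and every initial state,*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(M,T)}{\log T}\le656\,SA\,\Psi\big(\kappa(M),sp(M),g(M)\big).$$

A learner that knows a bound $\bar H$ on the span has fewer alternatives to exclude.

**Lemma 2** (Alternatives of bounded span). *Let $M\in\mathcal M$, and let $Q$ be $W$-close to $M$ with $W=17(1+\bar H)/g(M)$. For every policy $\pi$ and every $v$ with values in $[0,\bar H]$, inequality (3) holds for at least one pair $(s,\pi(s))$.*

**Theorem 3** (Known span). *There is a learner, given $S$, $A$ and $\bar H$, such that for every $M\in\mathcal M$ with $sp(M)\le\bar H$ and every initial state,*

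$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(M,T)}{\log T}\le76\,SA\,\frac{1+\bar H}{g(M)}.$$

The span never exceeds the MEHC. So Theorem 1 with $\kappa=H=\bar H$ shows that Theorem 3 is tight whenever (2) holds with $\kappa=\bar H$. The ratio between the rates of Theorems 2 and 3 is of order

$$\frac{x}{\log(1+x)},\qquad x=\frac{\kappa g}{1+H}.$$

This is the price of not knowing the span.

### 2.5 Informativeness of rewards

Shaping by a potential $\varphi$ [NHR99] replaces the mean rewards by $\bar r(z)-\varphi(s)+\mathbb E_{M_z}\varphi(s')$ and preserves the average reward of every policy. When the new means lie in $[0,1]$, let $M^\varphi$ be the MDP with the same transitions and Bernoulli rewards with these means. MEHC depends on rewards only through their means, so $\kappa(M)$ and $\kappa(M^\varphi)$ are within a factor of two [DW19, Theorem 2].

**Theorem 4** (Regret under shaping). *Assume (2). Let $M=M(1/4,1/k)$ and let $\varphi$ be its optimal bias. Among learners with regret $O(\log T)$ on each MDP in $\mathcal M$, the best coefficient of $\log T$ is*

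$$\Theta\Big(\frac{SA\kappa}{g}\Big)\ \text{ on } M,\qquad \Theta\Big(\frac{SA\kappa}{\log(1+\kappa g)}\Big)\ \text{ on } M^\varphi .$$

The ratio is of order $\log\kappa$ when $g=1/40$, and of order $\kappa$ when $g=1/\kappa$.

## 3 Discussion

MEHC and span measure different costs. The span controls the noise in comparing policies, and MEHC controls the cost of returning to the places where they must be compared. Informative rewards can remove the first cost. With a constant gap, they reduce the worst-case total by only a factor of order $\log\kappa$, unless the learner is also told that they are informative. A designer who supplies a good potential should therefore also supply a bound on the remaining span.

Our results concern the coefficient of $\log T$ as $T\to\infty$. The learner enumerates circuits, and we claim neither computational efficiency nor small lower-order terms. Theorem 4 concerns shaped means with bounded rewards, and makes no claim about adding potential differences to individual reward samples. We do not treat the saturated case $\rho^*=1$.

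## A Detailed proofs

### A.1 Proof of Theorem 1

Let $M=M(\theta,q)$ and $V:=\max\{1,\theta/q\}$. By (2), we have $k\ge4$ and $\omega\le1/32$, and the tree has depth at most $\log_2S+2\le k$. There are $\lfloor S/3\rfloor(A-1)\ge SA/10$ trial pairs.

**Span and gap.** Put $h=\theta/q$ at twins and $h=0$ elsewhere. Then $\mathbb E_{M_z}[r+h(s')-h(s)]$ equals $0$ at the leave pairs and $1/2$ at every other pair. Every policy reaches $o$ from every state. So a policy that stays at $o$ has average reward $1/2$ and bias $h$.

A policy that leaves loses $k/2$ in expectation per round trip, relative to the rate $1/2$. A round trip contains at most $1/\omega$ trials in expectation, and each trial leads to one expected step at a twin. Its expected length is thus at most $2k+2/\omega\le 9k/(20g)$. Hence

$$\rho^*=1/2,\qquad sp(M)=\theta/q,\qquad g(M)\ge g.$$

**Hitting cost.** From any state, $o$ can be reached in at most $k+1$ expected steps. From $o$, any tree node can be reached in at most $2k$. To go from a leaf to its twin, repeat a trial and return after each fall. The expected time $t$ satisfies $(q+\omega)t\le1+\omega(2k+t)$, so

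$$t\le(1+2k\omega)/q\le5k/4.$$

The diameter is therefore at most $5k=\kappa$, and so is the MEHC.

**Regret counts falls.** Only the leave pairs have a nonzero Bellman gap, and it equals $1/2$. Each leave succeeds with probability $1/k$, and each fall is preceded by its own successful leave. Let $N_z$ count the plays of $z$ before time $T$. By (1),

$$\mathrm{Reg}(M,T)+sp(M)\ \ge\ \frac k2\,\mathbb E[\text{number of falls}]\ =\ \frac{k\omega}2\sum_{z\text{ trial}}\mathbb EN_z.\tag{4}$$

Let $U$ count the plays of *stay*. Under any learner, each excursion from $o$ has expected length bounded independently of $T$. Hence

$$\mathbb E[T-U]=O\big(\mathrm{Reg}(M,T)+sp(M)\big).\tag{5}$$

**Alternatives.** Put $m:=\sqrt{1+\kappa g/V}$ and $\gamma:=k\omega/m\le1/8$. For a trial pair $z$, define $M^z$ by changing only $z$:

- Lower its fall probability to $\omega/m$.
- If $\theta=0$, raise its mean reward by $\gamma$ and keep the twin probability $q'=q$.
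- If $\theta=1/4$, raise its twin probability to $q'=(1+4\gamma)q$.

In both cases, $r+h(s')-h(s)$ now has mean $1/2+\gamma$ at $z$. A round trip that uses $z$ gains $-k/2+\gamma m/\omega=k/2$ relative to the rate $1/2$. Thus $1/2<\rho^*(M^z)<1$, and *stay* has a positive Bellman gap in $M^z$. The diameter bound above still applies, so $\kappa(M^z)\le\kappa$.

Write the transition divergence as a sum of terms $p\log(p/p')-p+p'$. The term for a fall is at most $\omega\log m$. Each other term is at most $(p-p')^2/p'$, and the new probability of remaining at the leaf is at least $1/2$. The sum is therefore at most

$$\omega\log m+2\omega^2(1-1/m)^2+(q'-q)^2(1/q+2)\ \le\ 2\omega\log m+\frac{3(q'-q)^2}{2q}.$$

For $\theta=1/4$, the last term equals $6\gamma^2/V$. For $\theta=0$, it vanishes and the rewards contribute $-\frac12\log(1-4\gamma^2)\le4\gamma^2$. Since $\gamma^2/V=\omega(1-m^{-2})\le\omega\log m^2$, both cases give

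$$\mathrm{KL}(M_z\|M^z_z)\le7\omega\log(1+\kappa g/V).\tag{6}$$

**Change of measure.** The learner has regret $O(T^\alpha)$ on both $M$ and $M^z$. By (1), (5) and Markov's inequality,

$$\mathbb P_M(U<T/2)+\mathbb P_{M^z}(U\ge T/2)=O(T^{\alpha-1}).$$

By the Bretagnolle–Huber inequality and the chain rule, the left side is at least $\frac12\exp\big(-\mathbb E_M[N_z]\,\mathrm{KL}(M_z\|M^z_z)\big)$. Hence

$$\mathbb E_M[N_z]\,\mathrm{KL}(M_z\|M^z_z)\ge(1-\alpha)\log T-O(1).$$

Combining this with (4) and (6) yields

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(M,T)}{\log T}\ge\frac{(1-\alpha)\,SA\,\kappa}{700\log(1+\kappa g/V)}.\tag{7}$$

If $H<1$, choose $\theta=0$ and $q=1/4$. Otherwise choose $\theta=1/4$ and $1/q=\min\{4H,k\}$. In either case $sp(M)\le H$ and $V\ge(1+H)/40$. The theorem follows from $\log(1+40x)\le40\log(1+x)$. ∎

### A.2 Proof of Proposition 1

We use these facts about `UCRL2` with $\delta=1/(3T)$ [JOA10].

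- A pair with $N\ge1$ samples has reward radius at least $\sqrt{3.5\log T/N}$ and $\ell_1$ transition radius at least $\sqrt{14S\log T/N}$. Both radii are $O(\sqrt{\log T/N})$. Everything is plausible at an unvisited pair.
- Positive counts at most double within an episode.
- An episode starting at time $t$ is greedy for an extended value iterate $u_i$ such that $u_{i+1}-u_i$ has span below $1/\sqrt t$.
- With probability $1-o(1)$, $M$ is plausible in all episodes. In that case $u_i$ has span at most $\kappa$ [DW19, Lemma 1].

It suffices to consider a sequence of horizons along which the regret is $O(\log T)$. By (5), Markov's inequality and Hoeffding's inequality, the following also hold with probability $1-o(1)$:

- All but $\log^2T$ steps play *stay*.
- Every empirical mean reward based on $N\le T$ samples is within $\sqrt{\log T/N}$ of its mean.
- Every empirical fall frequency based on at least $\log T$ samples is at most $2\omega$.

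Work on these events, and consider the start of the last episode that plays *stay*. That action already has at least $T/3$ samples, so $u_{i+1}(o)-u_i(o)\le1/2+O(\sqrt{\log T/T})$. Every plausible MDP therefore has optimal average reward at most

$$\max_s\,(u_{i+1}-u_i)(s)\le1/2+O\big(\sqrt{\log T/T}\big).\tag{8}$$

Fix a trial pair at a leaf $\ell$, with $N\le\log^2T$ samples and $F$ falls so far. The mean reward $1/2+0.8/\sqrt{\log T}$ is plausible for it.

Suppose that $N=0$ or $2F/N\le\sqrt{14S\log T/N}$. Then a transition law supported on $\{\ell,\ell'\}$ is plausible too. Keep the true law at $\ell'$. The resulting closed set spends at least a fraction $q/(1+q)$ of its time at $\ell$, so it earns $1/2+\Omega(1/\sqrt{\log T})$. This contradicts (8).

Thus $F^2/N>3.5S\log T$. Since $F\le N$, we get $N>\log T$, and so $F/N\le2\omega$. It follows that $F>1.75S\log T/\omega$ for every trial pair. Now apply (4), using $k/\omega=\kappa^2/(125g)$. ∎

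### A.3 Proof of Lemma 1

Write $\kappa,H,g$ for the parameters of $M$. Put $B:=1+H$ and $\epsilon(z):=\mathrm{KL}(M_z\|Q_z)$, which is finite because every pair lies on a circuit. We will use the Donsker–Varadhan inequality: for a positive function $\phi$ of $(r,s')$,

$$\mathbb E_{M_z}\log\phi\le\epsilon(z)+\log\mathbb E_{Q_z}\phi.\tag{9}$$

**Step 1: variance along a circuit.** Let $w:=\max h-h$, which takes values in $[0,H]$, and let $X:=\rho^*-r+w(s')-w(s)$. Then $|X|\le B$ and $\mathbb E_{M_z}X=\Delta(z)$. Squaring $X+w(s)=w(s')+\rho^*-r$ gives

$$X^2=w(s')^2-w(s)^2+2w(s')(\rho^*-r)+(\rho^*-r)^2-2w(s)X.\tag{10}$$

Average (10) over a circuit. The first two terms cancel, and the last has nonpositive mean. So $\sigma(z):=\mathbb E_{M_z}X^2$ satisfies $\langle\nu_C,\sigma\rangle\le2B$.

**Step 2: a potential of span at most $2\kappa$.** Set $b=0$ on $Z^*$, and elsewhere set

$$b(z):=\frac W2\,\epsilon(z)+\frac g{4B}\,\sigma(z).$$

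Closeness and Step 1 give $\langle\nu_C,b\rangle\le g_C$ for every circuit. So the communicating MDP with the transitions of $M$ and rewards $b-\Delta$ has optimal average reward at most zero. Let $f$ be the negative of its optimal bias. Its Bellman equation gives

$$\mathbb E_{M_z}f(s')-f(s)\ge b(z)-\Delta(z)\quad\text{for all }z.\tag{11}$$

Follow a policy of minimum hitting cost from a state $s_1$ to a state $s_2$. Its hitting time $\tau$ has finite mean, and

$$0\le\mathbb E\sum_{t<\tau}\Delta(z_t)=\mathbb E\sum_{t<\tau}(\rho^*-r_t)+h(s_1)-h(s_2)\le\kappa+h(s_1)-h(s_2).$$

This shows that $H\le\kappa$. Summing (11) along the same journey gives $f(s_1)-f(s_2)\le\kappa+H\le2\kappa$. We may therefore assume that $f$ takes values in $[0,2\kappa]$.

**Step 3: exponentiating the potential.** Put

$$x:=\frac{\kappa g}B,\qquad u:=\frac{\log(1+x)}{27},\qquad\lambda:=\frac u{2\kappa}=\frac3W,\qquad F_0:=\sqrt{\frac{6B(1+3u)}{\lambda g}}.$$

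For $t\in[0,2\kappa]$, define

$$\psi(t):=\lambda\Big(t+\frac{t^2}{4\kappa}\Big),\qquad F(t):=F_0e^{\psi(t)},$$

and let $v(s):=F(f(s))+w(s)$. We have $\psi'\in[\lambda,2\lambda]$, $\psi''=\lambda^2/u$ and $\psi(2\kappa)=3u/2$.

The inequality $e^t-1\ge te^{t/2}$ for $t\ge0$ gives $x=e^{27u}-1\ge27u(1+3u)e^{3u}$. Hence

$$\big(3\lambda F(2\kappa)\big)^2=\frac{27u(1+3u)e^{3u}}x\le1.$$

It follows that $F_0\ge3\lambda F_0^2\ge18B$, and then that

$$F_0\le v\le\tfrac32F(2\kappa)\le\frac1{2\lambda}\le W.\tag{12}$$

**Step 4: pairs in $Z^*$.** Here $Q_z=M_z$ and $\Delta(z)=b(z)=0$. The function $F$ is convex and increasing, so (11) and Jensen's inequality give $\mathbb E_{M_z}F(f(s'))\ge F(f(s))$. Together with $\mathbb E_{M_z}X=0$, this proves (3).

**Step 5: the other pairs.** Fix $z=(s,a)\notin Z^*$ and let

$$\phi:=\frac{v(s')+\rho^*-r}{v(s)}>0.$$

Inequality (3) says that $\mathbb E_{Q_z}\phi\ge1$. By (9), it suffices to show $\mathbb E_{M_z}\log\phi\ge\epsilon(z)$.

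Let $G(t):=\log(F(t)+w(s))$ and $p(t):=F(t)/(F(t)+w(s))\in[2/3,1]$. Then

$$G'=p\psi'\in[2\lambda/3,\,2\lambda],\qquad G''=p\psi''+p(1-p)\psi'^2\ge\frac{2\lambda^2}{3u}.$$

With $\xi:=f(s')-f(s)$ and $Y:=F(f(s'))+w(s)$, we have

$$\log\phi=G(f(s'))-G(f(s))+\log(1+X/Y).$$

Taylor's theorem gives

$$G(f(s'))-G(f(s))\ge G'(f(s))\,\xi+\frac{\lambda^2\xi^2}{3u}.$$

The function $e^{-G}$ is $(2\lambda/F_0)$-Lipschitz, so $|1/Y-1/v(s)|\le2\lambda|\xi|/F_0$. Also $|X/Y|\le1/2$, and $\log(1+t)\ge t-t^2$ in this range. Therefore

$$\log(1+X/Y)\ \ge\ \frac X{v(s)}-\frac{2\lambda|\xi X|}{F_0}-\frac{X^2}{F_0^2}\ \ge\ \frac X{v(s)}-\frac{\lambda^2\xi^2}{3u}-\frac{(1+3u)X^2}{F_0^2},$$

where the second step is the AM–GM inequality.

Add the last two displays, so that the $\xi^2$ terms cancel. Taking expectations and using (11) and the definition of $F_0$,

$$\mathbb E_{M_z}\log\phi\ \ge\ G'(f(s))\big(b(z)-\Delta(z)\big)+\frac{\Delta(z)}{v(s)}-\frac{\lambda g}{6B}\sigma(z).$$

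By (12), $1/v(s)\ge2\lambda\ge G'$, so the terms in $\Delta(z)$ have a nonnegative sum. What remains is at least

$$\frac{2\lambda}3\,b(z)-\frac{\lambda g}{6B}\sigma(z)=\frac{\lambda W}3\,\epsilon(z)=\epsilon(z).\qquad∎$$

### A.4 Proof of Lemma 2

Put $B:=1+\bar H$, $g:=g(M)$ and $X:=\rho^*(M)-r+v(s')-v(s)$, so that $|X|\le B$. Suppose that $\mathbb E_{Q_z}X<0$ at every pair played by $\pi$.

Let $C$ be a circuit of $\pi$ in $M$, and let $d(z):=\mathbb E_{M_z}X$. Then $\langle\nu_C,d\rangle=g_C$. If $C$ were optimal, $Q$ would equal $M$ on $C$ and $d$ would be negative there, which is impossible. So $g_C\ge g$.

Let $P:=\langle\nu_C,d^+\rangle$. Then $P\ge g_C$ and $\langle\nu_C,d^-\rangle\le P$. Identity (10), with $v$ in place of $w$, gives

$$\sum_z\nu_C(z)\,\mathbb E_{M_z}X^2\le2B(1+P)\le4BP/g.$$

Apply (9) with $\phi=1+\lambda X$ and $\lambda=g/(8B)$. Since divergences are also nonnegative, every $z\in C$ satisfies

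$$\mathrm{KL}(M_z\|Q_z)\ge\lambda d^+(z)-\lambda^2\,\mathbb E_{M_z}X^2.$$

The $\nu_C$-average of the right side is at least $\lambda P/2\ge g\,g_C/(16B)>g_C/W$. This contradicts closeness. ∎

### A.5 Proof of Theorems 2 and 3

For Theorem 2, let $\mathcal N=\mathcal M$ and take $W$ from Lemma 1. For Theorem 3, let $\mathcal N=\{Q\in\mathcal M:sp(Q)\le\bar H\}$ and take $W$ from Lemma 2. The learner knows $\mathcal N$ but not $W$.

The learner replaces each reward $r_t$ by a Bernoulli draw of mean $r_t$. This preserves the expected regret and all parameters, so we may assume that each pair has at most $2S$ outcomes. By (1), it suffices to bound the expectation of the nonnegative *cost* $\sum_t\Delta(z_t)$.

**The learner on a block of known length $T$.** Put

$$L:=\log T,\qquad\eta:=L^{-1/8},\qquad\beta:=L+\sqrt L.$$

To *run* a circuit means to play its actions at its states and uniformly random actions elsewhere. The learner makes attempts of the following form, each with fresh data, until one commits or the block ends.

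1. *Estimate.* Play uniformly for $\lceil\sqrt L\rceil$ steps and form the empirical MDP $\hat M$. Abandon the attempt unless every pair was visited and $\hat M$ is communicating. Hats denote quantities computed in $\hat M$, which stays fixed. Let $\hat C$ be an optimal circuit of $\hat M$, with average reward $\hat\rho$. Call a circuit *free* if $\hat g_C\le\eta$, and *costly* otherwise. Let $Z$ be the set of pairs that lie on no free circuit.

2. *Sample the free circuits.* Run each one for $\lceil L^2\rceil$ steps.

3. *Design.* Choose weights $y_C\ge0$ on the costly circuits to maximize
$$\sum_{z\in Z}\log\mu(z)-\sum_Cy_C\,\hat g_C,\qquad\text{where }\ \mu:=\sum_Cy_C\,\hat\nu_C .$$

4. *Sample and test.* In each of at most $\lceil L\rceil$ rounds, run every costly circuit $C$ for $\lceil y_CL\rceil$ steps and then apply the test below. If the test passes, commit to running $\hat C$ for the rest of the block. If it never passes, abandon the attempt.

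For the test, let $N_z$ and $\tilde M_z$ be the current count and empirical law of $z$. A law $Q_z$ is *plausible* if $N_z\,\mathrm{KL}(\tilde M_z\|Q_z)\le\beta$, and an MDP is plausible if all its laws are. The test passes if both of these conditions hold:

- **(a)** For each $z\in\hat C$, every plausible law is within $\eta$ of $\hat M_z$ in $\ell_1$.
- **(b)** Every plausible $Q\in\mathcal N$ has $\rho^*(Q)\le\hat\rho+\eta$.

Each pair of $Z$ lies on a costly circuit, so the maximum in Step 3 exists. Its first-order conditions give

$$\sum_{z\in Z}\frac{\hat\nu_C(z)}{\mu(z)}\le\hat g_C\ \text{ for every costly }C,\qquad\sum_Cy_C\,\hat g_C=|Z|\le SA.\tag{13}$$

In particular $y_C\le SA/\eta$, so an attempt lasts $O(L^3)$ steps before it commits or is abandoned. From here on, $T$ is large, and implicit constants may depend on $M$ and $\bar H$ but not on the starting state.

**A wrong commitment is rare.** By the method of types, the first $n$ outcomes of $z$ make $M_z$ implausible with probability at most $(n+1)^{2S}e^{-\beta}$. Take a union bound over $z$ and $n=O(L^3)$. With probability at least $1-1/T$, the true MDP is plausible at every test of the attempt.

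Suppose this happens and a test passes. Once $\eta$ is below the smallest positive outcome probability of $M$, condition (a) forces $M_z$ and $\hat M_z$ to have the same support for each $z\in\hat C$. So $\hat C$ is a circuit of $M$. Its average reward in $M$ is $\hat\rho+O(\eta)$, because the stationary distribution of an irreducible chain is locally Lipschitz in the transitions.

Condition (b) then gives $g_{\hat C}=O(\eta)<g(M)$. Thus $\hat C$ is optimal, and running it costs $O(1)$ in expectation. The exceptional event contributes at most $O(T)/T=O(1)$.

**The test passes early.** Call an event *negligible* if its probability decays faster than every power of $1/L$. Put $\zeta:=L^{-1/5}=o(\eta)$ and $J:=\lceil W\rceil+1$. We show that, outside a negligible event, the attempt commits by round $J$.

We use a standard consequence of the Poisson equation and Azuma's inequality. In a fixed finite chain with one recurrent class and stationary law $\nu$, the number of visits to $z$ in $n$ steps has mean $n\nu(z)+O(1)$. For $n'\ge n$, it deviates from this mean by more than $n'^{3/4}$ with probability $O(e^{-\Omega(\sqrt{n'})})$. This applies to uniform play and to running any circuit of $M$.

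So, outside a negligible event, Step 1 samples every pair $\Omega(\sqrt L)$ times. By Hoeffding's inequality, we may also assume that $\hat M_z$ and all later $\tilde M_z$ are within $\zeta$ of $M_z$. Then $\hat M$ and $M$ have the same circuits, and

$$\hat\nu_C=\nu_C+O(\zeta),\qquad\hat g_C=g_C+O(\zeta),\qquad\hat\rho=\rho^*+O(\zeta).$$

The free circuits are therefore exactly the optimal ones, and $Z$ is the complement of $Z^*$. By (13), $y_C=O(1)$ and $\mu(z)=\Omega(1)$ on $Z$.

Suppose the attempt completes round $J$. Outside another negligible event,

$$N_z=\Omega(L^2)\ \text{ on }Z^*,\qquad N_z\ge(1-o(1))\,JL\,\mu(z)\ \text{ on }Z.$$

By Pinsker's inequality, all plausible laws on $Z^*$ are within $O(\zeta)$ of the true ones. This proves (a). By (13), every suboptimal circuit satisfies

$$\sum_{z\in Z}\nu_C(z)\,\frac\beta{N_z}\le(1+o(1))\,\frac{g_C}J\le\frac{g_C}W.\tag{14}$$

To prove (b), let $Q\in\mathcal N$ be plausible. We move $Q$ slightly to obtain a $W$-close MDP $Q'$. On $Z^*$, put $Q'_z=M_z$. For $z\in Z$, the law $\tilde M_z$ has the same support as $M_z$ and is within $\zeta$ of it. So $M_z=(1-\chi)\tilde M_z+\chi R_z$ for some law $R_z$ and some $\chi=O(\zeta)$. Put $Q'_z:=(1-\chi)Q_z+\chi R_z$.

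Joint convexity gives $\mathrm{KL}(M_z\|Q'_z)\le\beta/N_z$. By (14), $Q'$ is $W$-close to $M$. Moreover, $\|Q'_z-Q_z\|_1=O(\zeta)$ at every pair.

- For Theorem 2, apply Lemma 1 to $Q'$. Since $0\le v\le W$, inequality (3) holds for $Q$ at every pair, up to an error $O(\zeta)$.
- For Theorem 3, apply Lemma 2 to $Q'$ with $v=\max h_Q-h_Q$, where $h_Q$ is the optimal bias of $Q$. Take for $\pi$ a policy with zero Bellman gaps in $Q$. At every pair of this policy, $\mathbb E_{Q_z}[r+v(s)-v(s')]=\rho^*(Q)$.

In both cases, $\rho^*(Q)\le\rho^*(M)+O(\zeta)\le\hat\rho+\eta$. This proves (b).

**Total cost.** Step 1 costs $O(\sqrt L)$. Given an accurate $\hat M$, Step 2 costs $O(1)$ in expectation. By (13), the expected cost of each round is

$$\sum_C\lceil y_CL\rceil\,g_C+O(1)\le(1+o(1))\,SA\,L.$$

Before commitment, negligible events contribute $o(1)$, because that part of an attempt lasts $O(L^3)$ steps. An attempt is abandoned with probability $o(1)$, so the expected number of attempts is $1+o(1)$. A block of length $T$ therefore has expected cost at most $(1+o(1))JSA\log T$.

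Finally, use consecutive blocks of lengths $T_i=2^{2^i}$. If time $T$ falls in block $i\ge1$, then

$$\sum_{j\le i}\log T_j\le4\log T_{i-1}\le4\log T.$$

The coefficient of $\log T$ is thus at most $4(W+2)SA$. Since $\Psi\ge1$ and $(1+\bar H)/g(M)\ge1$, this gives the constants $656$ and $76$. ∎

### A.6 Proof of Theorem 4

By Section A.1, shaping $M(1/4,1/k)$ with its optimal bias gives mean reward $0$ at the leave pairs and $1/2$ elsewhere. So $M^\varphi=M(0,1/k)$.

Apply (7) with $\alpha=1/2$. For $M$, we have $V=\kappa/20$ and $\log(1+20g)\le20g$, which gives the lower bound $c\,SA\kappa/g$. For $M^\varphi$, we have $V=1$, which gives $c\,SA\kappa/\log(1+\kappa g)$.

Both MDPs have MEHC at most $\kappa$ and gap at least $g$. The span of $M$ is at most $\kappa$, and that of $M^\varphi$ is zero. Theorem 2 gives the matching upper bounds, because $\Psi(\kappa,\kappa,g)=O(\kappa/g)$ and $\Psi(\kappa,0,g)=\kappa/\log(1+\kappa g)$. ∎
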